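# On the Number of Maximal Distributive Subalgebras of Qualitative Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subalgebra of a qualitative calculus is distributive if weak composition distributes over its nonempty intersections. Long and Li showed that each of six standard spatial and temporal calculi has either two or four maximal distributive subalgebras. This paper determines how far such a classification extends. We consider all calculi that are relation algebras under weak composition and have the identity as a basic relation. Among those with $n$ basic relations, the largest possible number of maximal distributive subalgebras is $2^{\Theta(n^2)}$. We first give a distance calculus that satisfies both standing assumptions of Long and Li and has at least $15^{n^2/20-O(n)}$ of them. We then prove that no calculus of the above kind has more than $2^{3n^2}$. The proof also shows that an $n$-element set carries $2^{\Theta(n^2)}$ maximal Helly families. Lastly, we show that the maximal distributive subalgebras can be listed from the composition table in time $2^{O(n^2)}$, which is optimal in the worst case up to the constant in the exponent.

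**Keywords:** Qualitative Calculi; Distributive Subalgebra; Helly Property; Conceptual Neighbourhood Graph; Enumeration

## 1 Introduction

A qualitative calculus describes spatial or temporal entities by finitely many basic relations and their unions. Familiar examples are the Point Algebra (PA), the Interval Algebra (IA), the Region Connection Calculi RCC5 and RCC8, the Cardinal Relation Algebra (CRA) and the Rectangle Algebra (RA). Many others are surveyed in [7]. Reasoning with all relations of a calculus is often NP-hard, so one looks for large subclasses on which local propagation is complete.

Distributive subalgebras are subclasses of this kind. Suppose the calculus is a relation algebra and its path consistent basic networks are consistent. Long and Li [13] proved that every path consistent network over a distributive subalgebra is then minimal and weakly globally consistent. Such networks can also be solved by variable elimination [13, 15]. These guarantees pass to subclasses, so the maximal distributive subalgebras tell us where they are available.

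The known lists are short. For IA they consist of the convex relations of Ligozat [12] and one further subalgebra, found by Amaneddine and Condotta [1]. Li et al. [11] showed that RCC5 and RCC8 have two each, one of which had appeared in the work of Chandra and Pujari [5]. Long and Li [13] proved that a subalgebra is distributive exactly when it has the Helly property, and they gave the complete lists for all six calculi: two for PA, IA, RCC5 and RCC8, and four for CRA and RA. They used computer search and, for RA, a product argument. They also asked whether every maximal distributive subalgebra can be obtained from a suitable conceptual neighbourhood graph (CNG).

In this paper we ask how long the list can be for an arbitrary calculus with $n$ basic relations. We are not aware of earlier bounds. A calculus can have doubly exponentially many distributive subalgebras, and a single one can contain exponentially many relations, so it is not evident that the maximal ones have short descriptions.

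We show that the answer is $2^{\Theta(n^2)}$ for calculi that are relation algebras with the identity as a basic relation. The lower bound is $15^{n^2/20-O(n)}$, which exceeds $2^{0.195n^2}$ for large $n$. It holds in a calculus of distances that satisfies both assumptions above. With 13 basic relations, as many as IA, this calculus already has more than $10^8$ maximal distributive subalgebras. The construction develops a folklore construction of $2^{n^2/8}$ triangle-free graphs, recorded by Balogh and Petříčková [2].

Most of the work goes into showing that the example is best possible up to the constant in the exponent. We prove that a maximal Helly family on $n$ points has a code of $O(n^2)$ bits. We then prove that every maximal distributive subalgebra is cut out of such a family by one linear equation with small coefficients.

Section 2 fixes notation and recalls the facts we use. Section 3 gives the lower bound and Section 4 the upper bound, with the proof of one lemma deferred to the Appendix. Section 5 derives two algorithms. Section 6 discusses CNGs and related work, and Section 7 concludes.

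## 2 Qualitative Calculi and Helly Families

### 2.1 Qualitative Calculi

A *qualitative calculus* $\mathcal M$ is a finite Boolean algebra of binary relations on a universe, closed under converse. Its atoms are the *basic* relations. We write $\mathcal B$ for the set of basic relations, put $n=|\mathcal B|\ge2$, and identify each relation with a subset of $\mathcal B$. The universal relation is $\star=\mathcal B$. The *weak composition* $R\diamond S$ is the smallest relation of $\mathcal M$ that contains the composition of $R$ and $S$.

The standing assumptions of [13] are the following.

- **(A1)** The identity $\mathit{id}$ is a basic relation, and $\mathcal M$ is a relation algebra under $\diamond$, converse and $\mathit{id}$.
- **(A2)** Every path consistent network of basic relations has a solution.

Here a network $\{v_iR_{ij}v_j\}$, with $R_{ii}=\mathit{id}$ and $R_{ji}=R_{ij}^{-1}$, is *path consistent* if $\varnothing\ne R_{ij}\subseteq R_{ik}\diamond R_{kj}$ for all $i,j,k$. Our example satisfies both assumptions. Our upper bounds need only (A1).

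Under (A1), $\diamond$ is associative, distributes over unions, and obeys the *cycle law*
$$(R\diamond S)\cap T\ne\varnothing\iff(R^{-1}\diamond T)\cap S\ne\varnothing\iff(T\diamond S^{-1})\cap R\ne\varnothing .$$
If $R\neq\varnothing$, then $\mathit{id}$ lies in $R\diamond R^{-1}$ and in $R^{-1}\diamond R$, so $R\diamond\star=\star\diamond R=\star$. It follows that the weak composition of two nonempty relations is nonempty.

**Definition 1** ([11, 13]). A *subalgebra* is a set of relations that contains the basic relations and is closed under converse, intersection and $\diamond$. It is *distributive* if
$$R\diamond(S\cap T)=(R\diamond S)\cap(R\diamond T)\quad\text{and}\quad(S\cap T)\diamond R=(S\diamond R)\cap(T\diamond R)$$
for all members $R,S,T$ with $S\cap T\ne\varnothing$.

A family of subsets of $\mathcal B$ is *Helly* if any nonempty members that intersect pairwise have a common element. For a family closed under intersection, it suffices to check this for three members. Throughout, *maximal* means maximal under inclusion.

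**Theorem 1** ([13, Theorem 1]). *Suppose $\mathcal M$ satisfies (A1). A subalgebra of $\mathcal M$ is distributive if and only if it is Helly.*

In particular, adding $\star$ to a distributive subalgebra gives a distributive subalgebra, so every maximal one contains $\star$.

### 2.2 Intervals and Medians

The notions below are standard in abstract convexity [17] and make sense for any finite set $\mathcal B$.

A *convexity* is a family of subsets of $\mathcal B$ that is closed under intersection and contains $\varnothing$, $\mathcal B$ and all singletons. Its *interval* $I(a,b)$ is the smallest member containing $a$ and $b$. Thus $I(a,a)=\{a\}$. We constantly use the fact that
$$c,d\in I(a,b)\ \Longrightarrow\ I(c,d)\subseteq I(a,b).$$
A *median* of $a,b,c$ is an element of $I(a,b)\cap I(a,c)\cap I(b,c)$. It need not be unique.

**Lemma 1** (Berge and Duchet [3]). *A family of subsets of $\mathcal B$ is Helly if and only if, for any three elements of $\mathcal B$, the members containing at least two of them have a common element. In particular, a convexity is Helly if and only if every triple has a median.*

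Every maximal distributive subalgebra is a Helly convexity. So is every maximal Helly family, because adding $\varnothing$, $\mathcal B$, a singleton or the intersection of two members preserves the Helly property.

A *pair* is a two-element subset of $\mathcal B$. We write $ab$ for $\{a,b\}$ and $I(ab)$ for $I(a,b)$. The number of pairs is $N=\binom n2$.

## 3 A Calculus with Many Maximal Distributive Subalgebras

### 3.1 The Distance Calculus

Let $n\ge3$ and $k=n-1$. We use the $k$-coloured version of Rado's graph [14]. The universe is $\mathbb N$. For $x<y$, let $\chi(x,y)$ be the coefficient of $k^x$ in the base-$k$ expansion of $y$, and let the distance between $x$ and $y$ be $k+\chi(x,y)$. This is a metric, since all nonzero distances lie between $k$ and $2k-1$.

The basic relations of the calculus $\mathcal D_n$ are $\mathit{id}$ and $\delta_0,\dots,\delta_{k-1}$, where $\delta_i$ means "at distance $k+i$". We write $\Delta=\{\delta_0,\dots,\delta_{k-1}\}$.

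**Lemma 2.** *The calculus $\mathcal D_n$ satisfies (A1) and (A2). Let $\mathcal H$ be a Helly family of subsets of $\Delta$ that is closed under intersection and contains all singletons of $\Delta$. Then $\mathcal H\cup\{\mathit{id},\Delta,\star\}$ is a distributive subalgebra of $\mathcal D_n$.*

*Proof.* Take distinct points $x_1,\dots,x_r$ and digits $c_1,\dots,c_r$. For $M>\max_i x_i$, the point $y=k^M+\sum_i c_ik^{x_i}$ satisfies $x_i\,\delta_{c_i}\,y$ for all $i$. Hence the composition of $\delta_i$ and $\delta_j$ is $\star$ if $i=j$ and $\Delta$ otherwise. So $\mathcal D_n$ is closed under composition, which gives (A1).

In a path consistent basic network, the label $\mathit{id}$ defines an equivalence relation on the variables, and the label between two variables depends only on their classes. The extension property just proved lets us assign points to the classes one at a time. This gives (A2).

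All relations are symmetric, and two nonempty subsets of $\Delta$ compose to $\Delta$ or $\star$. So $\mathcal H\cup\{\mathit{id},\Delta,\star\}$ is a subalgebra. It is Helly, because $\Delta$ and $\star$ contain every member of $\mathcal H$, and the only other member that $\mathit{id}$ meets is $\star$. Now apply Theorem 1. ∎

Fix $z\in\Delta$. Any collection of subsets of $\Delta$ containing $z$ generates a distributive subalgebra, by Lemma 2. Taking collections of sets of one size, about $n/2$, gives $2^{\Omega(2^n/\sqrt n)}$ different distributive subalgebras. However, they all lie in a common one. To obtain many maximal subalgebras we need choices that exclude each other.

### 3.2 The Lower Bound

**Theorem 2.** *Let $p,q\ge1$ and $5p+q\le n-1$. Then $\mathcal D_n$ has $15^{pq}$ distributive subalgebras, no two of which lie in a common Helly family. Hence $\mathcal D_n$ has at least $15^{n^2/20-O(n)}$ maximal distributive subalgebras.*

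*Proof.* Choose in $\Delta$ a set $Y$ of size $q$ and $p$ sets of size five, all disjoint. Arrange each five-element set as a cycle and call it a *pentagon*. A *cell* is a singleton or an edge of a pentagon. Two cells *clash* if they are disjoint and some edge meets both. Clashing cells lie in the same pentagon.

Identify a pentagon with $\mathbb Z_5$. Its 15 *patterns* are the following sets of cells, for $i\in\mathbb Z_5$:
$$\big\{\{i\},\{i,i+1\},\{i-1,i\}\big\},\qquad \big\{\{i\},\{i,i+1\},\{i+3\}\big\},\qquad \big\{\{i\},\{i-1,i\},\{i+2\}\big\}.$$

Each pattern is a maximal set of cells of its pentagon without a clash. By rotation and reflection, it suffices to check the first two patterns for $i=0$. Both contain $\{0\}$ and $\{0,1\}$. The cells $\{1\},\{4\},\{1,2\},\{3,4\}$ clash with $\{0\}$, and the cells $\{2\},\{2,3\}$ clash with $\{0,1\}$. The two remaining cells, $\{4,0\}$ and $\{3\}$, clash with each other but with neither $\{0\}$ nor $\{0,1\}$.

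Let $\sigma$ assign a pattern $\sigma(y,Z)$ of $Z$ to each $y\in Y$ and each pentagon $Z$. There are $15^{pq}$ such assignments. Let $\mathcal H_\sigma$ consist of $\varnothing$, the singletons of $\Delta$, the edges of the pentagons, and the sets
$$\{y\}\cup K\qquad\text{for all } y,\ Z \text{ and } K\in\sigma(y,Z).$$
Each pattern is closed under nonempty intersections, so $\mathcal H_\sigma$ is closed under intersection.

We show that $\mathcal H_\sigma$ is Helly. Let $R_1,R_2,R_3$ be members that intersect pairwise. We may assume that none is a singleton and that no element of $Y$ lies in all three. Then each $K_i=R_i\setminus Y$ is a cell.

Suppose $K_1\cap K_2=\varnothing$. Then $R_1$ and $R_2$ share an element $y\in Y$, and $y\notin R_3$. So $K_3$ meets both $K_1$ and $K_2$, and must be an edge. Thus $K_1$ and $K_2$ clash. They then lie in one pentagon $Z$ and both belong to $\sigma(y,Z)$, which is impossible. By symmetry, $K_1,K_2,K_3$ intersect pairwise. A pentagon has no triangle, so they have a common element.

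By Lemma 2, each $\mathcal H_\sigma\cup\{\mathit{id},\Delta,\star\}$ is a distributive subalgebra. Suppose $\sigma(y,Z)\ne\tau(y,Z)$. By the maximality of patterns, some $K\in\sigma(y,Z)$ clashes with some $L\in\tau(y,Z)$. Let $E$ be an edge meeting both. The sets $\{y\}\cup K$, $\{y\}\cup L$ and $E$ intersect pairwise and have no common element. So no Helly family contains both $\mathcal H_\sigma$ and $\mathcal H_\tau$.

The $15^{pq}$ subalgebras therefore extend to different maximal ones. For the last statement, take $p=\lfloor (n-1)/10\rfloor$ and $q=5p$. ∎

For example, $p=1$ and $q=7$ show that $\mathcal D_{13}$ has at least $15^7=170\,859\,375$ maximal distributive subalgebras.

## 4 Maximal Distributive Subalgebras of Arbitrary Calculi

In this section we show that the exponent in Theorem 2 has the right order. We first ignore composition and count maximal Helly families. We then locate the maximal distributive subalgebras inside them.

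### 4.1 Maximal Helly Families Have Short Codes

Let $\mathcal F$ be a maximal Helly family on an $n$-element set $\mathcal B$, and write $J$ for its intervals.

**Lemma 3.** *Let $X\subseteq\mathcal B$. Suppose that $X\cap J(u,w)\cap J(v,w)\ne\varnothing$ whenever $u,v\in X$ and $w\in J(u,v)\setminus X$. Then $X\in\mathcal F$.*

*Proof.* By maximality, it suffices to show that $\mathcal F\cup\{X\}$ is Helly. We use Lemma 1. A member of $\mathcal F$ that contains two of $x,y,z$ contains all their medians. So we need only show that if $x,y\in X$, then $X$ contains a median of $x,y,z$.

Let $w$ be a median. If $w\notin X$, take $m\in X\cap J(x,w)\cap J(y,w)$. We have $J(x,w)\subseteq J(x,y)\cap J(x,z)$ and $J(y,w)\subseteq J(y,z)$, so $m$ is also a median. ∎

In particular, $X\in\mathcal F$ if and only if $J(u,v)\subseteq X$ for all $u,v\in X$. Thus $J$ determines $\mathcal F$. Writing $J$ down takes order $n^3$ bits, and we now show that much less suffices.

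Put two pairs in the same *class* if they have the same interval. Choose one pair in each class and let its *weight* $\omega$ be the size of the class. Give all other pairs weight $0$. Finally, *mark* every pair $e$ with $J(e)=e$. The weights and marks form a *code* of $\mathcal F$. The weights sum to $N$. A marked pair is alone in its class, so it has weight $1$.

We recover $J$ from a code one class at a time. Call a set $K$ of pairs *hereditary* if, for each $e\in K$, all pairs contained in $J(e)$ belong to $K$. Suppose $J$ is known on a hereditary set $K$. For a pair $e\notin K$, let $T(e)$ be the smallest set $T\supseteq e$ closed under two rules.

- **(R1)** If $f\in K$ and $f\subseteq T$, then $J(f)\subseteq T$.
- **(R2)** Let $u,v\in T$ be distinct and let $uw,vw\in K$. If $w\in J(u,t)$ for every $t\in J(u,w)\cap J(v,w)$, then $w\in T$.

These rules use only known intervals, since in (R2) either $t=u$ or $ut\in K$.

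Let $Q(e)$ be the set of pairs contained in $T(e)$ that are not in $K$. We call $e$ *ready* if

- (a) $T(f)=T(e)$ for every $f\in Q(e)$;
- (b) $\sum_{f\in Q(e)}\omega(f)=|Q(e)|$; and
- (c) $T(e)\ne e$, or $e$ is marked.

**Lemma 4.** *Let $K$ be hereditary and let $e\notin K$ be a pair.*

1. *$T(e)\subseteq J(e)$.*
2. *If $J(e)$ is minimal among the intervals of pairs outside $K$, then $e$ is ready.*
3. *If $e$ is ready, then $J(f)=T(e)$ for every $f\in Q(e)$.*

*Proof.* Write $C=J(e)$, and let $P$ be the class of $e$. Since $K$ is hereditary, $P\cap K=\varnothing$.

(1) The set $C$ is closed under (R1). Suppose $u,v\in C$ and $w$ satisfy the hypothesis of (R2). A median $t$ of $u,v,w$ lies in $C\cap J(u,w)\cap J(v,w)$, so $w\in J(u,t)\subseteq C$. Hence $C$ is closed under (R2) as well.

(2) By minimality, every pair contained in $C$ is in $P$ or in $K$. Let $f\in P$, so that $T(f)\subseteq C$ by (1). We verify the hypothesis of Lemma 3 for $T(f)$. Take $u,v\in T(f)$ and $w\in J(u,v)\setminus T(f)$. These are three distinct elements of $C$.

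If $uw\in P$, then $v\in J(u,w)\cap J(v,w)$. If $vw\in P$, then $u$ lies in this intersection. Otherwise $uw,vw\in K$. In that case choose $s\in J(u,w)\cap J(v,w)$ with $J(u,s)$ minimal. We claim that $s\in T(f)$.

This is clear if $s\in\{u,v\}$. If not, then $us,vs\in K$. Every $t\in J(u,s)\cap J(v,s)$ lies in $J(u,w)\cap J(v,w)$ and satisfies $J(u,t)\subseteq J(u,s)$. By the choice of $s$, equality holds, so $s\in J(u,t)$. Rule (R2) now gives $s\in T(f)$.

Lemma 3 yields $T(f)\in\mathcal F$, and so $T(f)=C$ for every $f\in P$. Hence $Q(e)=P$, and (a), (b) and (c) hold.

(3) Write $T=T(e)$ and $Q=Q(e)$. For $f\in Q$, condition (a) and part (1) give $e\subseteq T\subseteq J(f)$ and $f\subseteq T\subseteq J(e)$. Thus $Q\subseteq P$. The total weight of a subset of $P$ is $0$ or $|P|$, so (b) forces $Q=P$. It remains to show that $T=C$.

If $T=e$, this follows from (c). So assume $|T|\ge3$. We verify the hypothesis of Lemma 3 for $T$. Take $u,v\in T$ and $w\in J(u,v)\setminus T$. By (R1), $uv\notin K$, so (a) gives $T(uv)=T\ne\{u,v\}$. The set $\{u,v\}$ is closed under (R1), so it cannot be closed under (R2). Hence there is $g\in T$ with $ug,vg\in K$.

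Let $s$ be a median of $u,g,w$, and let $t$ be a median of $v,g,w$. By (R1), $s,t\in T$. The pair $gw$ is contained in $C$ but not in $T$, so it is not in $Q=P$. Therefore
$$J(s,t)\subseteq J(g,w)\subsetneq C .$$
So either $s=t$, or $st$ is a pair in $T$ that is not in $Q$ and hence lies in $K$. In both cases $J(s,t)\subseteq T$. A median of $s,t,w$ therefore lies in
$$T\cap J(s,w)\cap J(t,w)\subseteq T\cap J(u,w)\cap J(v,w).$$
By Lemma 3, $T\in\mathcal F$. Since $e\subseteq T\subseteq C$, we get $T=C$. ∎

**Theorem 3.** *An $n$-element set carries at most $5^{\binom n2}$ maximal Helly families. The intervals of such a family can be computed from any of its codes in time polynomial in $n$.*

*Proof.* Start with $K=\varnothing$. While some pair lies outside $K$, find a ready pair $e$, set $J(f)=T(e)$ for all $f\in Q(e)$, and add $Q(e)$ to $K$. By Lemma 4, a ready pair exists and the assigned values are correct. The new $K$ contains every pair in $T(e)$, so it is hereditary. There are at most $N$ rounds. Each takes polynomial time and uses only the code and the intervals already found. Hence a code determines $\mathcal F$.

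The number of possible codes is at most the coefficient of $x^N$ in $\big(x+\frac1{1-x}\big)^N$, where the extra term $x$ accounts for marks. Evaluating at $x=\frac12$ bounds this coefficient by $2^N(5/2)^N=5^N$. ∎

The subalgebras in Theorem 2 extend to different maximal Helly families, so we obtain the following.

**Corollary 1.** *An $n$-element set carries $2^{\Theta(n^2)}$ maximal Helly families.*

### 4.2 One Equation Defines a Maximal Distributive Subalgebra

A maximal distributive subalgebra need not be a maximal Helly family. For example, adding $\le$ to $\mathcal S_{\mathrm{PA}}=\{\varnothing,<,>,=,\ne,\star\}$ preserves the Helly property, but adding its converse as well destroys it. We need a counterpart of Lemma 3 that respects converse and weak composition.

**Definition 2.** Let $\mathcal S$ be a distributive subalgebra containing $\star$, with intervals $I$. A relation $X$ is *admissible* for $\mathcal S$ if, for all $a,b\in X$ and $c\in I(a,b)\setminus X$, there is $d\in I(b,c)$ with
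$$c\notin I(b,d)\quad\text{and}\quad b\notin I(a,d).$$

A relation that contains the interval of any two of its elements is trivially admissible. This includes every member of $\mathcal S$.

**Lemma 5.** *Suppose $\mathcal M$ satisfies (A1). A maximal distributive subalgebra of $\mathcal M$ contains every relation that is admissible for it.*

The proof is in the Appendix.

**Theorem 4.** *Suppose $\mathcal M$ satisfies (A1). Let $\mathcal S$ be a maximal distributive subalgebra, and let $\mathcal F\supseteq\mathcal S$ be a maximal Helly family on $\mathcal B$. There is an integer-valued function $\varphi$ on pairs with $\sum_e|\varphi(e)|\le2N$ such that*
$$\mathcal S=\Big\{X\in\mathcal F:\ \sum_{e\subseteq X}\varphi(e)=0\Big\}.$$

*Proof.* Let $I$ and $J$ be the intervals of $\mathcal S$ and $\mathcal F$, so that $J(e)\subseteq I(e)$. For distinct pairs $e,f$, draw an *arc* $e\to f$ if $f\subseteq J(e)$ and $I(e)=I(f)$. A set *splits* this arc if it contains exactly one of $e$ and $f$.

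We first show that $X\in\mathcal F$ belongs to $\mathcal S$ if and only if it splits no arc. A member of $\mathcal S$ contains $e$ exactly when it contains $I(e)$, so it splits no arc.

Conversely, suppose $X\in\mathcal F$ splits no arc. By Lemma 5, it suffices to show that $I(a,b)\subseteq X$ for all $a,b\in X$. If this fails, choose $a,b\in X$ such that $C=I(a,b)$ is minimal subject to $C\not\subseteq X$. We show that $X\cap C$ is admissible.

Take $u,v\in X\cap C$ and $c\in I(u,v)\setminus(X\cap C)$. Since $I(u,v)\subseteq C$, we have $c\notin X$, and minimality gives $I(u,v)=C$. Let $d$ be a median of $u,v,c$ in $\mathcal F$. Then $d\in J(u,v)\subseteq X\cap C$ and $d\in J(v,c)\subseteq I(v,c)$.

Suppose $I(u,d)=C$. Then $d\neq u$. As $d\in J(u,c)$, we have $C=I(u,d)\subseteq I(u,c)\subseteq C$. So $uc\to ud$ is an arc, and $X$ splits it, a contradiction. Hence $I(u,d)\subsetneq C$, and in the same way $I(v,d)\subsetneq C$. The first inclusion gives $v\notin I(u,d)$. The second gives $I(v,d)\subseteq X$ by minimality, so $c\notin I(v,d)$.

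Thus $X\cap C$ is admissible, and it belongs to $\mathcal S$ by Lemma 5. It contains $a$ and $b$, so it contains $C$. This contradicts the choice of $C$ and proves the equivalence.

Now choose a set $\Phi$ of arcs that forms a spanning forest of the underlying undirected graph, with one tree for each connected component. A set splits some arc if and only if it splits an arc of $\Phi$. Let $\varphi(e)$ be the outdegree of $e$ in $\Phi$ minus its indegree. Since $|\Phi|<N$, we have $\sum_e|\varphi(e)|\le2N$.

If $X\in\mathcal F$ contains the tail of an arc, it also contains the head. An arc of $\Phi$ therefore contributes $-1$ to $\sum_{e\subseteq X}\varphi(e)$ if $X$ splits it, and $0$ otherwise. So the sum vanishes exactly when $X\in\mathcal S$. ∎

The last step is modelled on the correspondence between faces of an order polytope and partitions of the poset into connected blocks; see Stanley [16].

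**Theorem 5.** *A calculus that satisfies (A1) and has $n$ basic relations has at most $60^{\binom n2}<2^{3n^2}$ maximal distributive subalgebras. The maximum over all such calculi is $2^{\Theta(n^2)}$, and this remains true if (A2) is also required.*

*Proof.* The number of integer-valued functions $\varphi$ with $\sum_e|\varphi(e)|\le2N$ is at most
$$2^{2N}\Big(\sum_{j\in\mathbb Z}2^{-|j|}\Big)^N=12^N .$$
By Theorems 3 and 4, there are at most $5^N\cdot12^N$ maximal distributive subalgebras. Lemma 2 and Theorem 2 give the lower bound. ∎

## 5 Enumeration and Recognition

In this section a calculus is given by the converses and weak compositions of its basic relations.

### 5.1 Listing the Maximal Distributive Subalgebras

**Theorem 6.** *The maximal distributive subalgebras of a calculus that satisfies (A1) and has $n$ basic relations can be listed in time $2^{O(n^2)}$. Every algorithm that lists them one by one needs time $2^{\Omega(n^2)}$ on $\mathcal D_n$.*

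*Proof.* Run the procedure of Theorem 3 on each of the at most $5^N$ possible codes, abandoning a run if no pair is ready. For each resulting $J$ and each of the at most $12^N$ functions $\varphi$, form the family of all $X$ such that $J(e)\subseteq X$ for every pair $e\subseteq X$ and $\sum_{e\subseteq X}\varphi(e)=0$. Keep this family if it is a Helly subalgebra, which can be checked in time $2^{O(n)}$.

By Theorem 4, every maximal distributive subalgebra is kept. Removing duplicates and families properly contained in others leaves exactly the maximal ones. The lower bound follows from Theorem 2. ∎

The search in [13] for PA, IA, RCC5 and RCC8 rests on the observation that, in those calculi, relations that are compatible two at a time are compatible all together. This fails in general. By Lemma 2, any two subsets of $\Delta$ lie in a common distributive subalgebra of $\mathcal D_n$, while the three sides of a triangle do not.

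### 5.2 Recognising Distributivity

Although the list can be long, it is not needed to decide whether the relations of a given network lie in a distributive subalgebra. The following test propagates constraints on pairs, in the spirit of the indicator problem of Jeavons, Cohen and Gyssens [9].

**Proposition 1.** *Given a calculus satisfying (A1) and relations $R_1,\dots,R_r$, one can decide in time polynomial in $n$ and $r$ whether some distributive subalgebra contains them all.*

*Proof.* Let $\mathcal S$ be the subalgebra generated by $\star,R_1,\dots,R_r$. We must decide whether $\mathcal S$ is Helly. By Lemma 1, it suffices to compute its intervals.

Set $L(a,a)=\{a\}$. For $a\ne b$, let $L(a,b)$ be the intersection of those relations among $\star$, the $R_i$ and the $R_i^{-1}$ that contain $a$ and $b$. Whenever $a\in a_1\diamond a_2$ and $b\in b_1\diamond b_2$, update
$$L(a,b)\leftarrow L(a,b)\cap\big(L(a_1,b_1)\diamond L(a_2,b_2)\big).$$
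A fixed point is reached after at most $n^3$ changes, and hence in polynomial time. Throughout, $L(a,b)$ is a member of $\mathcal S$ containing $a$ and $b$.

At the fixed point, consider the relations $X$ with $L(a,b)\subseteq X$ for all $a,b\in X$. They include the basic relations, $\star$, the $R_i$ and their converses. They are closed under intersection and, by the update rule, under $\diamond$. So they include every member of $\mathcal S$. Hence $L(a,b)$ is the smallest member of $\mathcal S$ containing $a$ and $b$. ∎

## 6 Further Discussion

### 6.1 Conceptual Neighbourhood Graphs

The convex relations of IA can be read off its CNG [8, 12]. The same is true for RCC8 after three auxiliary vertices are added [5]. Long and Li [13, Section 6.1] asked whether every maximal distributive subalgebra arises from a suitable CNG, and pointed to $\mathcal S_{\mathrm{PA}}$ as evidence against it. The answer depends on how a graph is to be read, but Theorem 2 rules out sparse graphs under any reading.

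**Corollary 2.** *Consider graphs, directed or undirected, whose vertices are the basic relations of $\mathcal D_n$ and any number of non-isolated auxiliary vertices $1,2,\dots,s$. Fix any rule that assigns at most one subalgebra to each such graph. If every maximal distributive subalgebra of $\mathcal D_n$ is assigned to a graph with at most $m$ edges, then $m=\Omega(n^2/\log n)$.*

*Proof.* We may assume $m\le n^2$. Such a graph has at most $n+2m$ vertices, so there are $2^{O(m\log n)}$ of them. Now apply Theorem 2. ∎

In the other direction, under (A1), Theorems 3 and 4 describe every maximal distributive subalgebra by labels on the pairs of basic relations, with a constant number of bits per pair on average. For $\mathcal S_{\mathrm{PA}}$, take the path that visits $=$, $<$ and $>$ in this order, and let $\mathcal F$ consist of $\varnothing$ and its subpaths. Put $\varphi(\{=,>\})=1$, $\varphi(\{=,<\})=-1$ and $\varphi(\{<,>\})=0$. The equation of Theorem 4 removes exactly the relation $\le$ from $\mathcal F$.

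### 6.2 Relation with Set Systems and Classical CSPs

Extremal work on Helly families has concentrated on how many members a family can have, from Bollobás and Duchet [4] to Frankl and Wang [18]. Convexities determined by their intervals have been counted by computer on at most six points [6], without the Helly condition.

The closest counting result we know is that of Balogh and Petříčková [2]: there are $2^{n^2/8+o(n^2)}$ maximal triangle-free graphs on $n$ vertices. A family of pairs is Helly exactly when it is a triangle-free graph, so Corollary 1 is an analogue for sets of arbitrary size, though without a sharp constant. The folklore construction in [2] joins each vertex of an independent set to one end of each edge of a matching. Theorem 2 replaces the matching by pentagons and also uses three-element sets. By [2], its exponent cannot be reached with pairs alone.

For classical constraint satisfaction problems (CSPs) over finite domains, Kong, Li and Sioutis [10] relate variable elimination to the Helly property and to majority operations. Their Helly property concerns sets of domain values, whereas the one studied here concerns sets of basic relations.

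## 7 Conclusion

Among calculi that satisfy (A1) and have $n$ basic relations, the largest number of maximal distributive subalgebras is $2^{\Theta(n^2)}$. The classification of Long and Li can be carried out for each of these calculi in time $2^{O(n^2)}$, and the distance calculus shows that the order of this exponent cannot be lowered. We have not determined the constant in the exponent, which our bounds place between $0.195$ and $3$. We also do not know whether the list can be produced in time polynomial in $n$ and the number of its entries, when each subalgebra is given by its intervals.

## Appendix

**Lemma 5.** *Suppose $\mathcal M$ satisfies (A1). A maximal distributive subalgebra of $\mathcal M$ contains every relation that is admissible for it.*

*Proof.* Let $\mathcal S$ be a maximal distributive subalgebra, with intervals $I$. A *word* is a weak composition of one or more admissible relations. We show that the words form a Helly family, and then that their intersections form a distributive subalgebra.

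**Step 1. A minimal counterexample.** Suppose the family of words is not Helly. By Lemma 1, there are $x_1,x_2,x_3\in\mathcal B$ and a finite list of words with empty intersection, each containing two of $x_1,x_2,x_3$. For each word $W$ in the list, fix two indices $p\neq q$ with $x_p,x_q\in W$, and call them the *ends* of $W$. Fix also a factorisation of $W$ into admissible relations.

A *position* is an occurrence of a factor in one of these words. Write $X_l$ for the factor at position $l$. If $t$ assigns relations to positions, write $W[t]$ for the weak composition obtained from $W$ by replacing each $X_l$ with $t_l$. Since $\diamond$ distributes over unions, $x\in W[t]$ holds exactly when $x\in W[s]$ for some choice of basic relations $s_l\in t_l$.

Keep the words, their ends and their factorisations fixed. A *configuration* consists of

- elements $x_1,x_2,x_3\in\mathcal B$, not necessarily distinct, and
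- for each word $W$ and each of its ends $p$, basic relations $u^p_l\in X_l$ at the positions $l$ of $W$, such that $x_p\in W[u^p]$.

Its *size* is $\sum_l|I(u_l^p,u_l^q)|$, where $p,q$ are the ends of the word containing $l$. Configurations exist, and we choose one of least size.

Let $m$ be a median of $x_1,x_2,x_3$ in $\mathcal S$. In a word $W$ with ends $p,q$, replace each $X_l$ by $I(u^p_l,u^q_l)$. The result is a member of $\mathcal S$ containing $x_p$ and $x_q$, so it contains $m$. Hence there are basic relations $c_l\in I(u^p_l,u^q_l)$ such that $m\in W[c]$ for every word $W$ in the list. The words have no common element, so $c_l\notin X_l$ for some position $l$.

Fix an end $q$ of the word containing such a position. Let $\mathcal W$ be the set of words in the list with end $q$, and let $\Lambda$ be the set of their positions. For $l\in\Lambda$, write $b_l=u_l^q$ and $a_l=u_l^p$, where $p$ is the other end of the word containing $l$. Call a tuple $t=(t_l)_{l\in\Lambda}$ of basic relations *feasible* if
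$$t_l\in I(a_l,b_l)\ \text{ for all }l\in\Lambda\qquad\text{and}\qquad\bigcap_{W\in\mathcal W}W[t]\ne\varnothing .$$
Both $b$ and the restriction of $c$ to $\Lambda$ are feasible.

**Step 2. Repairing a position.** Let $t$ be feasible, with $t_h\notin X_h$ for some $h\in\Lambda$. As $X_h$ is admissible, there is $d\in I(b_h,t_h)$ with
$$t_h\notin I(b_h,d)\quad\text{and}\quad b_h\notin I(a_h,d).\tag{1}$$
We claim that there is a feasible $t'$ with $t'_h=d$ and $t'_l\in I(b_l,t_l)$ for all $l\in\Lambda$.

Put $K_l=I(b_l,t_l)$. In the word containing $h$, let $A$ be the weak composition of the $K_l$ before $h$, and let $A'$ be that of the $K_l$ after $h$. An empty composition is $\mathit{id}$. Let $D$ be the intersection of $W[K]$ over the other words $W\in\mathcal W$, or $\star$ if there are none. The relation
$$E=A^{-1}\diamond D\diamond(A')^{-1}$$
belongs to $\mathcal S$. By the cycle law, a basic relation $u$ lies in $E$ exactly when $A\diamond u\diamond A'$ meets $D$.

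Since $b$ and $t$ are feasible, $b_h,t_h\in E$. Therefore $d\in I(b_h,t_h)\subseteq E$. Choose an element of $(A\diamond d\diamond A')\cap D$, and choose basic relations $t'_l\in K_l$, for $l\ne h$, that witness its membership. As $K_l\subseteq I(a_l,b_l)$, this proves the claim.

**Step 3. The contradiction.** Start from $c$ and repeat Step 2 while some entry lies outside its factor. At least one repair is made. By the first half of (1), each repair strictly decreases $\sum_{l\in\Lambda}|I(b_l,t_l)|$. So we end with a feasible $t$ such that $t_l\in X_l$ for all $l\in\Lambda$.

We have $I(a_l,t_l)\subseteq I(a_l,b_l)$ for all $l\in\Lambda$. By the second half of (1), the inclusion is strict at the position repaired last. Replace $x_q$ by an element of $\bigcap_{W\in\mathcal W}W[t]$, and replace $u^q$ by $t$. This gives a configuration of smaller size, a contradiction. Hence the words form a Helly family.

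**Step 4. The generated subalgebra.** Let $\mathcal S^*$ be the family of intersections of words. It contains every admissible relation, and so contains $\mathcal S$. It is Helly and closed under intersection. Since $I(a^{-1},b^{-1})=I(a,b)^{-1}$, converses of admissible relations are admissible. So converses of words are words, and $\mathcal S^*$ is closed under converse.

It remains to treat weak composition. Let $U=\bigcap_iU_i$ and $V=\bigcap_jV_j$ be intersections of words. If either is empty, so is $U\diamond V$. Otherwise we show that
$$U\diamond V=\bigcap_{i,j}\,(U_i\diamond V_j).$$
The left side is clearly contained in the right. Let $\gamma$ be a basic relation in the right side. By the cycle law, each $U_i$ meets each word $\gamma\diamond V_j^{-1}$. The $U_i$ all contain $U\neq\varnothing$, and the words $\gamma\diamond V_j^{-1}$ all contain $\gamma\diamond V^{-1}\ne\varnothing$. By the Helly property, some $\alpha\in U$ lies in every $\gamma\diamond V_j^{-1}$.

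By the cycle law again, the word $\alpha^{-1}\diamond\gamma$ meets every $V_j$. By the Helly property it contains some $\beta\in V$. Hence $\gamma\in\alpha\diamond\beta\subseteq U\diamond V$.

Thus $\mathcal S^*$ is a Helly subalgebra, and it is distributive by Theorem 1. By maximality, $\mathcal S^*=\mathcal S$. ∎
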